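# On Matroids with Multiple Gaussian Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

The proper Pareto bases of a matroid with several objectives are connected by basis exchanges, while special examples show that the full Pareto set need not be. We ask which behaviour is typical. Fix the number of objectives, at least two, and draw the weight vectors independently from a fixed nondegenerate Gaussian distribution. We prove that for every matroid on $n$ elements whose basis graph has diameter at least $n^\varepsilon$, with $\varepsilon>0$ fixed, the Pareto graph is disconnected with probability tending to one. More precisely, for every $\delta>0$ there is $c>0$ such that for large $n$, with probability at least $1-\delta$, at least $n^c$ Pareto bases have no other Pareto basis within $c\ln\ln n$ exchanges.

## 1 Introduction

Consider a matroid $\mathcal M=(\mathcal E,\mathcal I)$ on $n$ elements with family of bases $\mathcal B$. Every element has a weight vector $w(e)\in\mathbb R^Q$, and $f(B)=\sum_{e\in B}w(e)$. A basis $B$ *dominates* $B'$ if $f(B)\le f(B')$ componentwise and $f(B)\ne f(B')$. The undominated bases form the Pareto set $\mathcal B_{par}$. A Pareto basis is *proper* if it minimizes a positive combination of the objectives. For matroid terminology see [13].

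**Definition 1** *The graph $\mathcal{PB}_k(\mathcal M)$ has node set $\mathcal B_{par}$, two distinct nodes being adjacent if $|B\setminus B'|\le k$. We call $\mathcal{PB}_1(\mathcal M)$ the Pareto graph. The diameter of the basis graph is $D=\max\{|B\setminus B'|:B,B'\in\mathcal B\}$.*

If $\mathcal{PB}_k(\mathcal M)$ is connected, all Pareto bases can be reached from any one of them by exchanges of size at most $k$ without leaving $\mathcal B_{par}$. Is there a fixed $k$ for which this holds for typical weights? The answer is negative.

**Theorem 1** *Fix $Q\ge2$, a Gaussian distribution on $\mathbb R^Q$ with nonsingular covariance matrix, and $\varepsilon,\delta\in(0,1)$. There are $c>0$ and $n_0$ with the following property. Let $\mathcal M$ be any matroid with $n\ge n_0$ and $D\ge n^\varepsilon$, and draw the $w(e)$ independently from the given distribution. Then for $k=\lfloor c\ln\ln n\rfloor$, with probability at least $1-\delta$, the graph $\mathcal{PB}_k(\mathcal M)$ has at least $n^c$ isolated nodes.*

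Since $\delta$ is arbitrary we obtain

**Corollary 1** *For such matroids and weights and any $k=o(\ln\ln n)$, the probability that $\mathcal{PB}_k(\mathcal M)$ is connected tends to $0$ as $n\to\infty$.*

The Pareto graph of a matroid was studied by Ehrgott [7], who proved that the proper Pareto bases are connected. A disconnected spanning tree instance is due to Ehrgott and Klamroth [8]. Gorski, Klamroth and Ruzika [9] gave further counterexamples and tested numerically how often random knapsack instances are disconnected. Connectivity does hold for two objectives of which one is binary [10]. For random weights the number of Pareto solutions has been studied, see [14], but we know of no asymptotic result on their connectivity, even for uniform matroids, $Q=2$ and $k=1$. The earlier negative results need constructed instances, whereas in Theorem 1 the matroid is prescribed and the weights are random.

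The proof looks at bases whose expected number of dominating bases is a small power of $\ln n$. There are so many of these that some are Pareto bases nevertheless. Their neighbours are exposed to other, nearly independent, chances of being dominated, and none of them survives.

Several ideas come from elsewhere. Counting solutions of small reduced cost, as in Lemma 3, is used for random integer programs in [5] and [2]. Lemma 4 is a local version of the projection theorem of Diaconis and Freedman [6]. The factorial moment method of Proposition 3 follows work on number partitioning and the local random energy model [1, 3]. We combine it with an inequality of Kane and Tao [11] in order to treat arbitrary set systems.

Section 2 studies the bases which are nearly optimal for one combination of the objectives. Section 3 estimates the probability of not being dominated. Theorem 1 is proved in Section 4.

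## 2 Bases of Small Combined Weight

Put $d=Q-1$, $L=\ln n$ and $\eta=\exp(-\sqrt L)$. Throughout, $n$ is large. Constants, including those in $O(\cdot)$, may depend on $Q$, the distribution, $\varepsilon$ and $\delta$, but never on $\mathcal M$. We identify sets with their incidence vectors, so that $|B-B'|^2=|B\triangle B'|$, and extend functions on $\mathcal E$ linearly to $\mathbb R^{\mathcal E}$.

**Lemma 1** *We may assume that the elements carry independent standard Gaussians $h(e)\in\mathbb R$ and $u(e),u'(e)\in\mathbb R^d$ such that, with $x=u+\eta u'$,*

$$B\text{ dominates }B'\iff h(B'-B)>0\ \text{ and }\ x(B'-B)\in h(B'-B)\,\Gamma. \tag{1}$$

*Here $\Gamma\subset\mathbb R^d$ is a convex set lying between two balls about $0$ of constant positive radii.*

**Proof:**

The mean is irrelevant because all bases have the same size. A linear map makes the weights standard Gaussian and turns $\mathbb R^Q_+$ into a simplicial cone $\mathcal K$. The interiors of $\mathcal K$ and its dual $\mathcal K^*$ meet. Otherwise some $b\neq0$ would be nonnegative on $\mathcal K$ and nonpositive on $\mathcal K^*$, giving $b\in\mathcal K^*$ and $|b|^2\le0$.

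Take a unit vector $a$ in both interiors. Let $h$ be the component of the weights along $a$, let $x$ be the orthogonal component, and let $\Gamma=\{y\perp a:a+y\in\mathcal K\}$. Finally multiply $x$ and $\Gamma$ by $\sqrt{1+\eta^2}$. □

Let $B_0$ be the almost surely unique basis minimizing $h$. We call $H(B)=h(B)-h(B_0)$ the *excess* of $B$ and put

$$\nu=-\mathbb E\,h(B_0),\qquad \tau=L/\nu .$$

Then $D/3\le\nu\le n$. For the lower bound take bases with $|B'\setminus B|=D$. Complete $(B\cap B')\cup\{e\in B'\setminus B:h(e)<0\}$ to a basis by elements of $B$, without looking at their weights. The result has expected weight $-D/\sqrt{2\pi}$.

**Definition 2** *The threshold $\theta_e\in[-\infty,\infty]$ is the infimum of all $s$ such that $\{e'\ne e:h(e')\le s\}$ spans $e$. The tolerance of $e$ is $r_e=|h(e)-\theta_e|$. The number of elements with $r_e\le t$ is $R(t)$.*

By the greedy algorithm, $e\in B_0$ if and only if $h(e)<\theta_e$. Moving $h(e)$ towards $\theta_e$ keeps $B_0$ optimal, so $H(B)\ge r_e$ for all $e\in B\triangle B_0$. By Brualdi's theorem [4] there is a bijection $\pi:B_0\setminus B\to B\setminus B_0$ such that each $B_0-e+\pi(e)$ is a basis. Adding the excesses of these bases gives

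$$H(B)\ \ge\ \frac12\sum_{e\in B\triangle B_0}r_e\ \ge\ \frac\tau2\big(|B\triangle B_0|-R(\tau)\big). \tag{2}$$

**Lemma 2** *For $0<t\le1/L$ we have $\mathbb ER(t)\le6\nu t$. For constant $b>0$ we have $\mathbb E\sum_e\exp(-br_e/\tau)\le7L/b$.*

**Proof:**

Let $\varphi$ be the standard Gaussian density. Since $\theta_e$ is independent of $h(e)$, we have $\nu=\sum_e\mathbb E\varphi(\theta_e)$. Distinguishing $|\theta_e|\le L$ from $|\theta_e|>L$ gives

$$\mathbb P(r_e\le t\mid\theta_e)\le 2t\exp(1)\varphi(\theta_e)+2t\varphi(L-1),$$

and the first claim follows. The second expectation equals $\int_0^\infty(b/\tau)\exp(-bt/\tau)\,\mathbb ER(t)\,dt$, which is at most $6L/b+n\exp(-b\nu/L^2)$. □

We use two Gaussian integration by parts formulas [12, Section 1.3]. For a bounded Lipschitz vector field $\Phi(h)$ with Jacobian $\nabla\Phi$,

$$\mathbb E\langle h,\Phi\rangle=\mathbb E\operatorname{div}\Phi,\qquad \mathbb E\big(\langle h,\Phi\rangle-\operatorname{div}\Phi\big)^2=\mathbb E|\Phi|^2+\mathbb E\operatorname{tr}\big((\nabla\Phi)^2\big). \tag{3}$$

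The next result provides many bases which no small exchange improves by much.

**Proposition 1** *Fix $t$ with $L/\nu\le t\le L^5/\nu$. With probability at least $1-\delta$ there are a set $X_0\subseteq\mathcal E\setminus B_0$ with $|X_0|\ge\delta\nu t/800$ and bases $B_X$, $X\subseteq X_0$, such that*

1. $B_X\setminus B_0=X$,
2. $H(B_{X+e})\le H(B_X)+t$ *for* $e\in X_0\setminus X$,
3. $H(B)\ge H(B_X)-t\,|B_X\setminus B|$ *for all* $B\in\mathcal B$.

**Proof:**

Let $g(e)$ be independent variables with density $4\min(s,1-s)$ on $(0,1)$. Their distribution function $T$ satisfies $T'\le2$ and $(T')^2\le8\min(T,1-T)$. Let $B^g$ be the minimum basis for $h+tg$ and put $p(h)=\mathbb E_gB^g$. This field is the gradient of $\mathbb E_g\min_B(h+tg)(B)$. It has bounded continuous derivatives, being the convolution of a bounded function with a compactly supported Lipschitz density.

If $\theta'_e$ is the threshold for $h+tg$, then $p_e=\mathbb E_gT((\theta'_e-h(e))/t)$. By Jensen's inequality, $a_e=-\partial p_e/\partial h(e)$ therefore satisfies

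$$0\le ta_e\le2,\qquad ta_e\le\sqrt{8\min(p_e,1-p_e)} . \tag{4}$$

The symmetric matrix $\nabla p$ has nonnegative entries off the diagonal, because thresholds are monotone in the weights. Its rows sum to zero, because adding a constant to $h$ does not change $p$. With $A=\sum_ea_e$ we get $\operatorname{tr}((\nabla p)^2)\le2\sum_ea_e^2\le4A/t$.

Apply (3) to $\Phi=p-B^*$, where $B^*$ is a fixed basis. We have $|\Phi|^2\le2D$ and

$$\langle h,\Phi\rangle-\operatorname{div}\Phi=h(B_0-B^*)+\mathbb E_gH(B^g)+A .$$

The middle term lies in $[0,tD]$. The first term has mean $-\nu$. It is $\sqrt{2D}$-Lipschitz in $h$, so its variance is at most $2D$ by the Gaussian Poincaré inequality. Hence $\mathbb EA\le\nu$ and

$$\big(\mathbb E(A-\nu)^2\big)^{1/2}\le\sqrt{2D+4\nu/t}+\sqrt{2D}+tD=o(\nu).$$

Together with Lemma 2 this shows that, with probability at least $1-\delta$, both $A\ge\nu/2$ and $R(t)\le12\nu t/\delta$.

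For such $h$ let $q_e=\mathbb P_g(e\in B^g\triangle B_0)$, which is $p_e$ or $1-p_e$. Since $\theta_e\le\theta'_e\le\theta_e+t$, we have $q_e=0$ if $r_e>t$. By (4) and Cauchy–Schwarz, $(\nu t/2)^2\le8R(t)\sum_eq_e$. Thus $\sum_eq_e\ge\delta\nu t/384$, and for some $g$ the set $X_0=B^g\setminus B_0$ is large enough.

For $X\subseteq X_0$, lower the weights $h(e)$, $e\in X$, by $t$, and let $B_X$ be a minimum basis for the new weights. An element outside $B_0\cup X$ is still the unique heaviest element of its fundamental circuit with respect to $B_0$, so it is not in $B_X$. For $e\in X$, every other element $e'$ of its fundamental cocircuit with respect to $B^g$ lies outside $X$ and has $h(e')>h(e)-t$. So $e$ is the unique lightest element of a cocircuit and belongs to $B_X$. This proves 1. Properties 2 and 3 follow from the optimality of $B_{X+e}$ and $B_X$ for their respective weights. □

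By (1), the expected number of bases dominating a basis of excess $s$ is governed by

$$W(s)=\sum_{B\in\mathcal B}(s-H(B))_+^d .$$

For $\omega>0$ define $s(\omega)$ by $W(s(\omega))=\omega$. Let $\mu_\omega$ be the probability measure with $\mu_\omega(B)=(s(\omega)-H(B))_+^d/\omega$. We only use $\omega$ in $I=[n^{-\varepsilon/8},L^d]$.

**Definition 3** *A probability measure on $\{0,1\}^{\mathcal E}$ is $(K,V)$-spread if $|B-B_0|^2\le KV$ on its support, and two independent samples satisfy $|B-B'|^2\le V/K$ with probability at most $\exp(-V/K)$.*

This property is preserved when $K$ increases.

**Lemma 3** *There is a constant $K$ such that the following event $\mathcal G$ has probability at least $1-3\delta$.*

1. $R(\tau)\le KL$ *and* $s(L^d)\le KL\tau$.
2. *All bases of excess at most $s(L^d)$ satisfy $|B-B_0|^2\le KL$. Every probability measure on these bases with atoms of mass at most $n^{-3\varepsilon/4}$ is $(K,L)$-spread.*

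**Proof:**

Use Proposition 1 with $t$ a large constant multiple of $\tau$, and keep $m=\lceil2dL\rceil$ elements of $X_0$. This gives $2^m\ge n^d$ bases of excess at most $mt$. Hence $W(mt+\tau)\ge(n\tau)^d\ge L^d$, and $s(L^d)\le K_1L\tau$ for a constant $K_1$. Lemma 2 and Markov's inequality bound $R(\tau)$, and then (2) bounds $|B-B_0|^2$.

If $B,B'$ have excess at most $K_1L\tau$, then by (2) the set $Y=B\triangle B'$ has $\sum_{e\in Y}r_e\le4K_1L\tau$. For constants $a,b,z\in(0,1)$ the number of such sets with $|Y|\le aL$ is at most

$$z^{-aL}\exp(4K_1bL)\prod_e\big(1+z\exp(-br_e/\tau)\big)\le\exp\Big(L\Big(a\ln\frac1z+4K_1b+\frac{7z}{b\delta}\Big)\Big).$$

The inequality holds with probability at least $1-\delta$ by Lemma 2. Choose $b$, then $z$, then $a$ so that the bound is at most $n^{\varepsilon/8}$. For a measure as in 2, two samples then satisfy $|B-B'|^2\le aL$ with probability at most $n^{-\varepsilon/2}$. □

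On $\mathcal G$ we have $s(\omega)^d/\omega\le n^{-3\varepsilon/4}$ for $\omega\in I$, so these $\mu_\omega$ are $(K,L)$-spread. We now show that $W$ cannot grow abruptly.

**Proposition 2** *There is a constant $c_0>0$ such that for any given $\omega_1<\omega_2$ in $I$, with probability at least $1-4\delta$,*

$$s(\omega_2)-s(\omega_1)\ge c_0\tau\ln(\omega_2/\omega_1).$$

**Proof:**

Fix $\omega\in I$. Both $\Psi(h)=h(B_0)+s(\omega)$ and

$$\Phi(h)=\omega^{-1}\sum_B(\Psi-h(B))_+^d\,B$$

are Lipschitz in $h$. Put $b_B=d(\Psi-h(B))^{d-1}$ if $h(B)<\Psi$, and $b_B=0$ otherwise. Let $\beta(\omega)=\omega^{-1}\sum_Bb_B$, which is the logarithmic derivative of $W$ at $s(\omega)$.

Outside a null set no $h(B)$ equals $\Psi$. There, differentiating $\sum_B(\Psi-h(B))_+^d=\omega$ gives $\nabla\Psi=\bar B:=\sum b_BB/\sum b_B$, and hence

$$-\operatorname{div}\Phi=\omega^{-1}\sum_Bb_B|B-\bar B|^2\ \ge\ 0.$$

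As $\Phi$ is a convex combination of bases, $\langle h,\Phi\rangle\ge h(B_0)$. By (3) the last display has expectation at most $\nu$.

We have $\sum b_B\ge d\omega/s(\omega)$, so the probability measure proportional to $b_B$ has atoms of mass at most $s(\omega)^d/\omega$. On $\mathcal G$ it is thus $(K,L)$-spread, and its mean of $|B-\bar B|^2$ is at least $L/(4K)$. Therefore $\mathbb E[1_{\mathcal G}\,\beta(\omega)]\le4K/\tau$.

By Markov's inequality, with probability at least $1-4\delta$,

$$\int_{\omega_1}^{\omega_2}\beta(\omega)\frac{d\omega}{\omega}\le\frac{4K}{\delta\tau}\ln\frac{\omega_2}{\omega_1}.$$

Since $s(\omega_2)-s(\omega_1)=\int_{\omega_1}^{\omega_2}\beta(\omega)^{-1}\,d\omega/\omega$, Cauchy–Schwarz completes the proof. □

## 3 The Probability of Domination

In this section $h$, and with it $B_0$, is fixed. No matroid structure is used. We write $\varphi_\sigma$ for the density of $N(0,\sigma^2I_d)$.

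For a $(K,V)$-spread measure $\mu$ put $\eta_V=\exp(-\sqrt V)$, so that $\eta_L=\eta$, and define

$$\rho_\mu(y)=\sum_B\mu(B)\varphi_{\eta_V}(y-u(B-B_0)),\qquad \hat\mu(\xi)=\sum_B\mu(B)e^{i\langle\xi,u(B-B_0)\rangle},$$

$$U_\mu(\sigma)=\int_{|\xi|\ge\sigma/\sqrt V}|\hat\mu(\xi)|\,e^{-\eta_V^2|\xi|^2/2}\,d\xi .$$

**Lemma 4** *Fix $K$ and let $V\to\infty$. The following hold uniformly over $(K,V)$-spread measures, with $C,c>0$ depending only on $K$ and $d$.*

1. $\mathbb EU_\mu(\sigma)\le CV^{-d/2}e^{-c\sigma^2}+e^{-cV}$ *for $\sigma\geq0$. In particular $\mathbb E\sup\rho_\mu=O(V^{-d/2})$.*
2. *With probability $1-o(1)$, $\rho_\mu(y)\ge V^{-d/2}/\ln V$ for all $|y|\le K\sqrt V$.*

**Proof:**

For independent samples $B,B'$,

$$\mathbb E|\hat\mu(\xi)|^2=\mathbb E\,e^{-|\xi|^2|B-B'|^2/2}\le e^{-|\xi|^2V/(2K)}+e^{-V/K}.$$

Taking square roots and integrating proves 1, since $\sup\rho_\mu\le U_\mu(0)$ by Fourier inversion.

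For 2 fix a small $\gamma>0$. Let $\ell_j$ be the least radius of a closed Euclidean ball in $\mathbb R^{\mathcal E}$ of mass at least $\gamma^j$. For bounded $j$ and large $V$ we have $\frac12\sqrt{V/K}\le\ell_j\le\sqrt{KV}$. Hence $\ell_{j+1}>\sqrt{1-\gamma^2}\,\ell_j$ for some $j\le j_0(\gamma,K)$. Let $\mu'$ be $\mu$ conditioned on a ball of radius $\ell=\ell_j$ and mass at least $\gamma^j$, and let $b$ be its centre. Then $\mu'$ is $(2K,V)$-spread for large $V$, and every ball of radius $\sqrt{1-\gamma^2}\,\ell$ has $\mu'$-mass less than $\gamma$.

For a unit vector $a$, the cap $\{B:|B-b|\le\ell,\ \langle B-b,a\rangle\ge\gamma\ell\}$ lies in such a smaller ball, centred at $b+\gamma\ell a$. So independent samples from $\mu'$ satisfy

$$\mathbb E(\ell^2-|B-b|^2)\le2\gamma\ell^2,\qquad\mathbb E\langle B-b,B'-b\rangle_+\le2\gamma\ell^2 .$$

Expanding the square and using $|B-b|\le\ell$, we obtain

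$$\begin{aligned}\mathbb E\big|\hat\mu'(\xi)-e^{i\langle\xi,u(b-B_0)\rangle-|\xi|^2\ell^2/2}\big|^2&\le\mathbb E\,e^{-|\xi|^2|B-B'|^2/2}-e^{-|\xi|^2\ell^2}\\&\le|\xi|^2\,\mathbb E\big(\ell^2-\tfrac12|B-B'|^2\big)_+\le4\gamma\ell^2|\xi|^2 .\end{aligned}$$

Use this for $|\xi|<\sigma/\sqrt V$ and part 1 for the other $\xi$. Fourier inversion gives

$$\mathbb E\sup_y\Big|\rho_{\mu'}(y)-\varphi_{\sqrt{\ell^2+\eta_V^2}}\big(y-u(b-B_0)\big)\Big|\le CV^{-d/2}\big(\sqrt\gamma\,\sigma^{d+1}+e^{-c\sigma^2}\big)+e^{-cV},$$

with $C,c$ independent of $\gamma$ and $\sigma$.

Let $\alpha>0$. Since $|b-B_0|\le2\sqrt{KV}$, with probability at least $1-\alpha$ the Gaussian density in this formula is at least $c_\alpha V^{-d/2}$ on $|y|\le K\sqrt V$, where $c_\alpha>0$ does not depend on $\gamma$. Choose $\sigma$ and then $\gamma$ so that, with probability at least $1-\alpha$, the supremum is at most half of this. As $\rho_\mu\ge\gamma^{j_0}\rho_{\mu'}$ and $\alpha$ is arbitrary, 2 follows. □

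From now on let $N=\nu^d\ge n^\varepsilon/3$ and $J=\lfloor L^{1/4}\rfloor$.

**Definition 4** *A system consists of a set $Z$ of vectors and a Borel set $A_z\subset\mathbb R^d$ for each $z\in Z$, subject to the following conditions.*

1. *$Z\subseteq(S_1-\mathcal F)\cup(S_2-\mathcal F)$ for some $S_1,S_2\in\{0,1\}^{\mathcal E}$ and $\mathcal F\subseteq\{0,1\}^{\mathcal E}$ with $|\mathcal F|\le N$.*
2. *Every $z\in Z$ has $0<|z|^2\le L^2$ and $-z\notin Z$.*
3. *$A_z$ lies in the ball of radius $\eta$ about $0$ and has volume $v_z\le L^{3d}/N$.*

*The vector $z$ hits if $x(z)\in A_z$. The intensity of the system is $\Lambda=\sum_zv_z\varphi_\eta(u(z))$.*

**Proposition 3** *For every system,*

$$\mathbb E\Big[\big|\mathbb P(\text{no vector hits}\mid u)-e^{-\Lambda}\big|\;1_{\{\Lambda\le J/10\}}\Big]\le e^{-J}.$$

**Proof:**

We first count minimal linearly dependent $s$-tuples in $Z$ with distinct entries, for $s\le J$. All vectors have entries $0,\pm1$, so condition 2 forces $s\ge3$. The primitive integer relation $(a_1,\dots,a_s)$ of such a tuple has no zero entry. It is determined up to sign by an $(s-1)\times s$ submatrix, which leaves at most $3^{s^2}$ possibilities. After choosing $S_1$ or $S_2$ for each position, we must count the solutions in $\mathcal F^s$ of one equation $\sum a_lB_l=b$.

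Let $F(\zeta)=\sum_{B\in\mathcal F}e^{2\pi i\langle\zeta,B\rangle}$ on the torus $(\mathbb R/\mathbb Z)^{\mathcal E}$. By [11, Theorem 7], every $\mathcal F\subseteq\{0,1\}^{\mathcal E}$ has at most $|\mathcal F|^{\log_26}$ quadruples with $B_1+B_2=B_3+B_4$. Thus $\|F\|_4^4\le N^{\log_26}$. The maps $\zeta\mapsto a_l\zeta$ preserve measure, so by Hölder's inequality the number of solutions is at most

$$\int\prod_l|F(a_l\zeta)|\,d\zeta\le\|F\|_s^s\le N^{s-3}\|F\|_2\|F\|_4^2\le N^{s-6/5}.$$

Now let $\ell\le J$. A dependent $\ell$-tuple of distinct vectors of rank $r$ contains a minimal dependent $s$-tuple, and $r-s+1$ further entries complete its span. The span contains at most $3^r$ vectors with entries $0,\pm1$. So there are at most $e^{O(J^2)}N^{r-1/5}$ such tuples.

Linearly independent integer vectors have Gram determinant at least $1$, so their images under $x$ have joint density at most $1$. All entries of a tuple of rank $r$ therefore hit with probability at most $(L^{3d}/N)^r$. Let $X$ be the number of hits, $(X)_\ell$ its falling factorial, and $Y_\ell$ the number of linearly independent ordered $\ell$-tuples of hits. We have shown

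$$0\le\mathbb E\big[(X)_\ell-Y_\ell\big]\le e^{O(J^2)}N^{-1/5}\le\eta . \tag{5}$$

Next we claim

$$\mathbb E\big(\mathbb E[Y_\ell\mid u]-\Lambda^\ell\big)^2\le\sqrt\eta . \tag{6}$$

Let $Y'_\ell$ be defined like $Y_\ell$, with $u'$ replaced by an independent copy. The left side of (6) is $\mathbb EY_\ell Y'_\ell-2\mathbb EY_\ell\Lambda^\ell+\mathbb E\Lambda^{2\ell}$. Expand each of the three expectations as a sum over $Z^{2\ell}$.

Case 1: The $2\ell$-tuple is linearly dependent, repetitions included. There are at most $2J3^{2J}(2N)^{2\ell-1}$ such tuples. Given $u$, the images of a linearly independent $\ell$-tuple have joint density at most $\eta^{-\ell d}$, and $\varphi_\eta\le\eta^{-d}$. So each term is at most $(\eta^{-d}L^{3d}/N)^{2\ell}$. The total is at most $\exp(O(L^{3/4}))/N$.

Case 2: The $2\ell$-tuple is linearly independent, with Gram matrix $G$. Since $\det G\ge1$, the eigenvalues of $G$ lie in $[L^{-6J},L^3]$. Let $G_1,G_2$ be the diagonal $\ell\times\ell$ blocks of $G$. Each of the three terms is $\prod v_z$ times an average of a centred Gaussian density over points of norm at most $\sqrt{2J}\,\eta$. In each of the $d$ coordinates the covariance matrices are, respectively,

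$$G+\eta^2\operatorname{diag}(G_1,G_2),\qquad G+\eta^2\operatorname{diag}(G_1,I_\ell),\qquad G+\eta^2I_{2\ell} .$$

As $\eta L^{O(J)}\to0$, each term equals $(1+O(\eta))(2\pi)^{-\ell d}(\det G)^{-d/2}\prod v_z$. The main terms cancel. The errors sum to at most $O(\eta)(\sum_zv_z)^{2\ell}\le\eta L^{O(J)}$. This proves (6).

Finally, the Bonferroni inequalities and Taylor's formula give

$$\big|\mathbb P(X=0\mid u)-e^{-\Lambda}\big|\le\frac{2\Lambda^J}{J!}+\sum_{\ell=1}^J\big|\mathbb E[(X)_\ell\mid u]-\Lambda^\ell\big| .$$

For $\Lambda\le J/10$ the first term is at most $2(e/10)^J=o(e^{-J})$. By (5) and (6) the sum has expectation at most $2J\eta^{1/4}=o(e^{-J})$. □

## 4 Isolated Nodes of $\mathcal{PB}_k(\mathcal M)$

**Proof of Theorem 1:**

It suffices to bound the probability of failure by an absolute constant times $\delta$.

*Step 1: Choice of candidates.* Let

$$\omega_1=L^{d/2+1/10},\qquad\omega_2=L^{d/2+1/5},\qquad\omega_3=L^d,$$

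and write $s_i=s(\omega_i)$ and $\mu_i=\mu_{\omega_i}$. Apply Proposition 2 to consecutive terms of the sequence $n^{-\varepsilon/8},\omega_1,\omega_2,\omega_3$. We may then assume that $\mathcal G$ holds and that, for a constant $c_1>0$,

$$s_1\ge c_1L\tau,\qquad s_2-s_1\ge c_1\tau\ln L,\qquad s_3-s_2\ge\tau .$$

By Lemma 2 we may assume that $\mathcal E_0=\{e:r_e\le L^{10}/\nu\}$ has at most $L^{11}$ elements. We also assume the conclusion of Proposition 1 for $t=7200K\tau/\delta$ and for $t'=L^5/\nu$. Fix such an $h$. All further probabilities refer to $u$ and $u'$.

Let $k=\lfloor c\ln L\rfloor$, where the constant $c\le1$ is so small that

$$(2k+1)t\le s_2-s_1 . \tag{7}$$

Put $\mathcal F=\{B\in\mathcal B:H(B)\le s_2\}$. From $|\mathcal F|\tau^d\le W(s_3)=L^d$ we get $|\mathcal F|\le N$.

Reduce the set $X_0$ belonging to $t$ to exactly $m=\lceil8KL\rceil$ elements. Call $X\subseteq X_0$ *good* if $s_2-t<H(B_X)\le s_2$. By (2), $|X|\ge m/2$ implies $H(B_X)>KL\tau\ge s_2$. By part 2 of Proposition 1, every maximal chain of subsets of $X_0$ thus contains a good set, and good sets have $|X|\ge s_2/t-1\ge c_2m$ for a constant $c_2>0$.

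Averaging over chains, we find $j\in[c_2m,m/2]$ such that a fraction at least $1/m$ of the $j$-subsets are good. The corresponding bases $B_X$ are the *candidates*, and $\mathcal C$ is the set of them. For a constant $c_3>0$ we have $|\mathcal C|\ge2^j/m\ge n^{c_3}$. Moreover, for every basis $B$ and independent uniform $S_1,S_2\in\mathcal C$,

$$\mathbb P\big(B-S_1+S_2\in\{0,1\}^{\mathcal E}\ \text{ or }\ S_1+S_2-B\in\{0,1\}^{\mathcal E}\big)\le n^{-c_3}. \tag{8}$$

To see (8), note that the law of $S_i\cap X_0$ is at most $(m+1)^2$ times the product Bernoulli measure with parameter $j/m$. Each of the two events forbids one value of the pair $(S_1,S_2)$ in every coordinate of $X_0$. So the probability is at most $2(m+1)^4(1-c_2^2)^m$.

*Step 2: Neighbours of large excess.* Keep $V=\lfloor L^4\rfloor$ elements of the set belonging to $t'$. This gives $2^V$ bases of excess at most $L^9/\nu$. By Hoeffding's inequality the uniform measure on them is $(8,V)$-spread. Apply part 2 of Lemma 4 with $x/\sqrt{1+\eta^2}$ in place of $u$. With probability $1-o(1)$, every point of norm at most $\sqrt V$ is then within $1/n$ of $x(B-B_0)$ for one of these bases. Otherwise the density at the corresponding point would be at most $\eta_V^{-d}\exp(-1/(4n^2\eta_V^2))$, which is too small.

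Also $\max_e|x(e)|\le L^{2/3}$ with probability $1-o(1)$. A basis $S'$ within $k$ exchanges of a candidate then has $|x(S'-B_0)|=O(L^{5/3})\le\sqrt V$. If $H(S')>L^{10}/\nu$, it follows from (1) and $\nu\le n$ that $S'$ is dominated.

Let $Z_0$ be the set of nonzero vectors with entries $0,\pm1$ whose support consists of at most $2k$ elements of $\mathcal E_0$. Then $|Z_0|\le\exp(25\ln^2L)$. For $S\in\mathcal C$ let $\mathcal N(S)$ be the set of bases of the form $S-z$ with $z\in Z_0$. A basis of excess at most $L^{10}/\nu$ differs from $B_0$ only in $\mathcal E_0$. Hence it remains to find many Pareto candidates $S$ for which $\mathcal N(S)$ contains no Pareto basis.

*Step 3: Two systems.* For $S\in\mathcal C$ let $Z(S)$ consist of the vectors $S-B$ with $B\in\mathcal B$ and $H(B)<H(S)$, with the sets $(H(S)-H(B))\Gamma$. Two such vectors are not opposite, since $B+B'=2S$ forces $B=S$. As $s_2\le KL^2/\nu$, this is a system. By (1), $S$ is a Pareto basis if and only if no vector hits. The intensity satisfies

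$$\Lambda(S)\le\operatorname{vol}(\Gamma)\,\omega_2\sup\rho_{\mu_2}. \tag{9}$$

Let $S'=S-z\in\mathcal N(S)$. A basis $B$ dominates $S'$ exactly when the vector $B+z$ dominates $S$, so we must select chances of domination which $S'$ does not share with $S$. For $B\in\mathcal F$ put $B^z=B+z$ if $B+z\in\mathcal F$, and $B^z=B$ otherwise. Since $B+2z$ is not a $0/1$ vector, we always have

$$B^z\in\mathcal F,\qquad B^z+z\notin\mathcal F. \tag{10}$$

Part 3 of Proposition 1 gives $h(z)\le kt$. With (7) it follows that $H(S')-H(B^z)\ge s_1-H(B)$.

Let $Z(S,S')$ consist of the vectors $S'-B^z$ with $H(B)<s_1$, omitting the at most $4^k$ vectors for which $B^z$ agrees with $S$ outside the support of $z$. Give $S'-B^z$ the set $(s_1-H(B))\Gamma$. A vector arises from at most two bases $B$, and we use the larger set. If any of these vectors hits, then $S'$ is dominated.

By (10), $Z(S)$ and $Z(S,S')$ are disjoint. If $S'-B^z=-(S-B')$, then $B^z+B'=S+S'$, so $S'-B^z$ is one of the omitted vectors. Within $Z(S,S')$ there are no opposite vectors, for the same reason as in $Z(S)$. Thus $Z(S)\cup Z(S,S')$ is a system. Write its intensity as $\Lambda(S)+\Lambda(S,S')$. If $\mu^z$ is the image of $\mu_1$ under $B\mapsto B^z$, then

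$$\tfrac12\Lambda^*-o(1)\le\Lambda(S,S')\le\Lambda^*,\qquad\text{where }\Lambda^*=\operatorname{vol}(\Gamma)\,\omega_1\,\rho_{\mu^z}(u(S'-B_0)). \tag{11}$$

The term $o(1)$ accounts for the omitted vectors and is at most $4^k\eta^{-d}L^{3d}/N$.

*Step 4: Bounds on the intensities.* Every $\mu^z$ is $(2K,L)$-spread, and $|\hat\mu^z(\xi)-\hat\mu_1(\xi)|\le|\xi||u(z)|$. With probability $1-o(1)$ we have $|u(e)|\le\ln L$ on $\mathcal E_0$, and so $|u(z)|\le2\ln^2L$ on $Z_0$. Fourier inversion with $\sigma=\ln^2L$ then gives

$$\sup|\rho_{\mu^z}-\rho_{\mu_1}|\le L^{-(d+1)/2}(\ln L)^{O(1)}+U_{\mu^z}(\sigma)+U_{\mu_1}(\sigma).$$

By part 1 of Lemma 4, the last two terms summed over $Z_0$ have expectation smaller than any fixed power of $1/L$. Hence, with probability $1-o(1)$, the supremum is at most $L^{-d/2-1/4}$ for all $z\in Z_0$ simultaneously.

Call a candidate *central* if $|u(S-B_0)|^2\le dKL/\delta$. By Markov's inequality, at least half of the candidates are central with probability at least $1-2\delta$. Now apply Lemma 4, with a larger constant in place of $K$, to $\mu_1$ and $\mu_2$, and use (9) and (11). We obtain an event $\mathcal U$, depending only on $u$ and of probability at least $1-3\delta$, on which at least half of the candidates are central and

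$$\Lambda(S)\le L^{1/5}\ln L,\qquad L^{1/20}\le\Lambda(S,S')\le L^{1/5} \tag{12}$$

for all central $S$ and all $S'\in\mathcal N(S)$. The sum of any two of these intensities is at most $J/10$.

*Step 5: Counting.* Let $I_B$ indicate that $B\in\mathcal B_{par}$. Let $\chi_S$ indicate that $\mathcal U$ holds and $S$ is central. Put

$$Y=\sum_{S\in\mathcal C}\chi_SI_S,\qquad M=\sum_{S\in\mathcal C}\chi_Se^{-\Lambda(S)},\qquad Y'=\sum_{S\in\mathcal C}\sum_{S'\in\mathcal N(S)}\chi_SI_SI_{S'} .$$

On $\mathcal U$ we have $M\ge M_0:=\frac12|\mathcal C|\exp(-L^{1/5}\ln L)$. Proposition 3 gives

$$\mathbb E\,\chi_S\big|\mathbb E[I_S\mid u]-e^{-\Lambda(S)}\big|\le e^{-J}. \tag{13}$$

For $S_1,S_2\in\mathcal C$, delete from $Z(S_1)$ each vector which is equal or opposite to a vector of $Z(S_2)$. The remaining vectors form a system together with $Z(S_2)$. Deleting a vector $z$ changes the conditional probability of no hit, and also the intensity, by at most $v_z$ in expectation. By (8), on average over the pairs at most $Nn^{-c_3}$ vectors are deleted. So Proposition 3 yields

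$$\frac1{|\mathcal C|^2}\sum_{S_1,S_2}\mathbb E\,\chi_{S_1}\chi_{S_2}\big|\mathbb E[I_{S_1}I_{S_2}\mid u]-e^{-\Lambda(S_1)-\Lambda(S_2)}\big|\le e^{-J}+2L^{3d}n^{-c_3}\le2e^{-J}. \tag{14}$$

From (13) and (14) we get $\mathbb E(Y-M)^2\le4|\mathcal C|^2e^{-J}=o(M_0^2)$. Thus $Y\ge M/2$ on $\mathcal U$, except with probability $o(1)$.

If $S$ and $S'\in\mathcal N(S)$ are both Pareto bases, no vector of $Z(S)\cup Z(S,S')$ hits. By Proposition 3 and (12),

$$\mathbb E\big[Y'/M;\ \mathcal U\big]\le|Z_0|\Big(\exp(-L^{1/20})+\frac{|\mathcal C|e^{-J}}{M_0}\Big)=o(1).$$

Thus $Y'\le M/4$ on $\mathcal U$, except with probability $o(1)$. At least $Y-Y'\ge M_0/4\ge n^{c_3/2}$ candidates $S$ are then Pareto bases with no Pareto basis in $\mathcal N(S)$. By Step 2 they are isolated in $\mathcal{PB}_k(\mathcal M)$. Taking $c\le c_3/2$ completes the proof. □

The isolated bases found here lie within $O(\ln n)$ exchanges of the proper Pareto basis $B_0$ and have excess $O(\ln^2n/D)$. The proof needs a very large $n_0$, so it makes no prediction for instances of the size used in numerical tests. We do not know whether exchanges of size $C\ln\ln n$ connect the Pareto set for a large constant $C$, or whether Theorem 1 extends to other distributions, such as the uniform one.

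We close by specializing the result to the three classes of matroids considered in [7].

**Example 1** *For independent Gaussian weights as in Theorem 1, the Pareto graph is disconnected with probability tending to one in each of the following cases.*

1. *Uniform matroids $U_{m,n}$ with $D=\min(m,n-m)\ge n^\varepsilon$.*
2. *Partition matroids in which a basis takes one element from each class and at least $n^\varepsilon$ classes have two or more elements. If all classes have size two, this is the unconstrained binary problem with centred Gaussian coefficients.*
3. *Spanning trees of the complete graph $K_v$, where $D=v-1\ge\sqrt n$ for $v\ge4$.*

*Some assumption on $D$ is necessary, since the Pareto graph of $U_{1,n}$ is complete for all weights.*
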